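\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\proof}{\noindent {\bf Proof.}~}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A critical gain for the echo index of a leaky neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{echo index} of a driven system is the number of stable responses that coexist for one input. We ask how large an input can make it when the system is a single leaky $\tanh$ neuron with fixed leak rate $\alpha$ and fixed gain $w$. We find an explicit critical gain $w_c(\alpha)$, equal to $3(1-\alpha)/(2-3\alpha)$ for $\alpha\leq(9-\sqrt{13})/17$. For $w\leq w_c$ no input gives an echo index above two. For $w>w_c$ there is a finite set of input values from which every echo index can be obtained; indeed, words in these values approximate every increasing map into a fixed interval. In an explicit range of parameters that extends down to the critical gain, two input values suffice, although each on its own produces a globally attracting equilibrium. The echo index is then selected by the pattern of repetitions alone. In continuous time the critical gain is $3/2$.
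\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

To interpret the output of a recurrent neural network (RNN), one needs to know how many different things the network can do in response to the same signal. The echo state property \cite{jaeger} describes the case where there is just one response, and the echo index of Ceni, Ashwin, Livi and Postlethwaite \cite{calp} counts the stable responses when there are several. It is tempting to think that an input can merge the attractors of a network but can add few new ones, so that a small network must have a small echo index.

Ashwin and Ceni \cite{ac} study inputs with finitely many values, and relate the echo index to the number of times each value is repeated. They give two contrasting examples. The first, built from $x+x^2\sin(\pi/x)$, consists of two maps with one attractor each whose alternation has infinitely many attractors. The second is a network of leaky $\tanh$ neurons, for which long simulations show only echo indices one and two. This suggests a question: can the mechanism of the first example occur for a standard neuron, and if so for which weights?

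Some related results are known. Without leak the maps have negative Schwarzian derivative, which allows at most three fixed points for a composition \cite{cht} and at most three invariant graphs under quasiperiodic forcing \cite{jager}. Cook, Hammerlindl and Tucker \cite{cht} note that a sum of two sigmoids can lose this property, and use this to obtain five fixed points. In continuous time, multiple attractors occur in forced Wilson--Cowan equations \cite{dn}. The closest work is that of Berkolaiko and Grinfeld \cite{bg} on $\dot x=-x+\tanh(wx+u(t))$ with sinusoidal $u$. They obtain five periodic solutions for large $w$, and determine the direction of the pitchfork bifurcation of the symmetric solution for $w<3/2$. For general interval maps, Asaoka, Shinohara and Turaev \cite{ast} show that sign conditions on the second and Schwarzian derivatives, together with a blender, lead $C^r$-generically to universal dynamics. Their proof uses localised perturbations of the maps, which are not available for a given neuron.

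In this paper we determine the exact boundary, in leak rate and gain, between neurons whose echo index is at most two for all inputs and neurons that attain every echo index. Nothing intermediate occurs. The rest of this section sets up notation. Section~\ref{sec:two} finds the critical gain and proves the upper bound. Section~\ref{sec:univ} gives a criterion for universality in which only the input values are varied. Section~\ref{sec:above} verifies this criterion above the critical gain and treats two-symbol inputs, the network of \cite{ac}, and continuous time. Section~\ref{sec:concl} discusses what remains open.

\subsection{A leaky neuron and its input words}

We consider
\begin{equation}\label{eq:neuron}
x[k+1]=(1-\alpha)x[k]+\alpha\tanh(wx[k]+u[k]),\qquad x[k]\in[-1,1],
\end{equation}
with $0<\alpha<1$ and $w>1$. (For $0<w<1$ each step is a contraction and the echo index is one.) Put $a=1-\alpha$, $b=\alpha w$ and $y=wx\in Y=[-w,w]$. Then $y[k+1]=f_{u[k]}(y[k])$, where
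$$
f_u(y)=ay+b\tanh(y+u)=g(y+u)-au,\qquad g(z)=az+b\tanh z.
$$
The maps $f_u$ are diffeomorphisms of $\bR$, jointly analytic in $(u,y)$, and
\begin{equation}\label{eq:basic}
f_u'>0,\qquad \partial_uf_u>0,\qquad |f_u(y)|<\max(|y|,w).
\end{equation}
The slope $g'$ is even and decreases with $|z|$ from $a+b>1$ to $a<1$. Define $z_*,y_*,u_*>0$ by
$$
\cosh^2z_*=w,\qquad y_*=w\tanh y_*,\qquad u_*=w\tanh z_*-z_*,
$$
so that $g'(z_*)=1$ and $g(y_*)=y_*$. The fixed points of $f_u$ are the points $y=w\tanh z$ with
\begin{equation}\label{eq:fixed}
z-w\tanh z=u,
\end{equation}
and their multipliers are $g'(z)$. The left side of \eqref{eq:fixed} decreases from $u_*$ to $-u_*$ on $[-z_*,z_*]$ and increases elsewhere. In particular, for $|u|>u_*$ there is one fixed point, which is hyperbolic and attracts all of $\bR$.

An \emph{alphabet} is a tuple $U=(u_0,\ldots,u_{M-1})\in\bR^M$, and we write $f_i=f_{u_i}$. For a word $W=i_1\cdots i_n$ we set $F_W=f_{i_n}\circ\cdots\circ f_{i_1}$. Let $\Gamma(U)$ be the closure of these maps in $C^\infty(Y,Y)$; it is closed under composition. We call $U$ \emph{universal} if there is a non-empty open interval $J\subset Y$ such that $\Gamma(U)$ contains every smooth map $F:Y\to J$ with $F'>0$.

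\subsection{Stable responses and the echo index}

We use \cite[Definitions 3.2--3.4]{calp}. Fix an input $\{u[k]\}_{k\in\bZ}$. A trajectory $\{y[k]\}_{k\in\bZ}$ is a \emph{uniformly attracting entire solution} (UAES) if there are compact neighbourhoods $B[k]$ of $y[k]$ with $f_{u[k]}(B[k])\subset B[k+1]$ and
$$
\lim_{n\to\infty}\ \sup_{k\in\bZ}\ \sup_{y\in B[k]}\big|f_{u[k+n-1]}\circ\cdots\circ f_{u[k]}(y)-y[k+n]\big|=0.
$$
Two solutions are \emph{separated} if the infimum over $k$ of their distance is positive. The \emph{echo index} is $n$ if there are $n$ pairwise separated UAESs whose neighbourhoods can be chosen, for each $\eta>0$, to cover all but measure $\eta$ of the state space at every time. For some inputs no such $n$ exists.

\begin{lem}\label{lem:index}
If $U$ is universal, then for every $n\geq1$ some periodic input with values in $U$ has echo index exactly $n$. The same sequence of symbols has echo index $n$ for all nearby $(\alpha,w,U)$.
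\end{lem}

\proof
Take $F:Y\to J$ with $F'>0$ and exactly $2n-1$ fixed points, all hyperbolic, so that $n$ are attracting. This property is $C^1$-open. Hence it holds for some $F_W$ and persists for nearby parameters. Repeat $W$ periodically.

Let $N$ be a union of small open intervals around the repelling fixed points, so that $F_W(N)\supset N$. For $0\leq k<|W|$ let $N[k]$ be the image of $N$ under the first $k$ symbols, and extend periodically. Since $f_{u[k]}$ is injective and $f_{u[k]}(N[k])\supset N[k+1]$, the $n$ components of $Y\setminus N[k]$ form positively invariant families. Each is uniformly attracted to one of the $n$ attracting periodic solutions, and the sets $N[k]$ can be made as small as we like.
\qed

\section{A condition for echo index at most two}\label{sec:two}

The Schwarzian derivative $SF=F'''/F'-\frac32(F''/F')^2$ satisfies
\begin{equation}\label{eq:chain}
S(F\circ G)=(SF\circ G)\,(G')^2+SG.
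\end{equation}
With any leak, $Sg$ is positive for large $|z|$. We therefore replace negativity by a weaker condition:
\begin{equation}\label{eq:S}
\mbox{there is a constant $q$ such that }\ Sg+q\big((g')^2-1\big)\leq0\ \mbox{ on }\bR.
\end{equation}

\subsection{The critical gain}

Let $\alpha_0=(9-\sqrt{13})/17\approx0.317$ and $t_0=(1+\sqrt{13})/6$. Define
\begin{equation}\label{eq:wc1}
w_c(\alpha)=\frac{3(1-\alpha)}{2-3\alpha}\qquad\mbox{for }0<\alpha\leq\alpha_0.
\end{equation}
For $\alpha_0<\alpha<1$ define $w_c$ through a parameter $t\in(0,t_0)$ by
\begin{equation}\label{eq:wc2}
\nu=\sqrt{\frac{4(1+2t)}{1+2t+3t^2+6t^3-3t^4}},\qquad
1-\alpha=\frac{2t(1+2t)}{3+5t+t^2}\,\nu,\qquad
w_c=\frac{\nu-1+\alpha}{\alpha}.
\end{equation}
Thus $w_c\to3/2$ as $\alpha\to0$, $w_c(1/4)=9/5$, and $w_c\to2$ as $\alpha\to1$.

\begin{lem}\label{lem:wc}
These formulae define $w_c(\alpha)$ for all $\alpha\in(0,1)$, and \eqref{eq:S} holds if and only if $w\leq w_c(\alpha)$. If $\alpha\leq\alpha_0$ and $w>w_c(\alpha)$, then $Sg(z_*)>0$.
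\end{lem}

\proof
Write $s=g'(z)$ and $K=2+6a/b$. Differentiation gives $s^2Sg=(s-a)(4a-K(s-a))$. So \eqref{eq:S} says that, for some $q$,
$$
P_q(s):=(s-a)\big(4a-K(s-a)\big)+qs^2(s^2-1)\leq0\quad\mbox{for all }s\in(a,a+b].
$$
Increasing $w$ enlarges this interval and strictly increases $P_q(s)$ at each $s>a$. It is therefore enough to show that \eqref{eq:S} holds at $w_c$ and fails above it.

Suppose $\alpha\leq\alpha_0$ and $w=w_c$. Then $K=4a/\alpha$, the right endpoint is $\nu:=a+b=2a/(2-3\alpha)$, and
$$
P_{2a}(s)=2a(s-1)^2\left(s^2+2s+2-2/\alpha\right).
$$
As $2/\alpha=(3\nu-2)/(\nu-1)$, the last factor is non-positive on $(a,\nu]$ exactly when $\nu^2+\nu\leq3$, which is equivalent to $\alpha\leq\alpha_0$. Hence \eqref{eq:S} holds. The value $P_q(1)=Sg(z_*)$ does not depend on $q$. It vanishes at $w_c$ and so is positive for $w>w_c$.

Now suppose $\alpha>\alpha_0$. The expression for $1-\alpha$ in \eqref{eq:wc2} is continuous on $[0,t_0]$ with end values $0$ and $1-\alpha_0$, so a suitable $t$ exists. Put $s_0=t\nu$. If $D$ is the denominator under the square root, then
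$$
D-4t^2(1+2t)=(1+t-3t^2)(1+t+t^2)>0,\qquad 4(1+2t)-D=3(1+t-t^2)^2>0.
$$
Together with $2(1+2t)<3+5t+t^2$, this gives $a<s_0<1<\nu$. At $w=w_c$ we have $a+b=\nu$ and $K=2(1+3t+3t^2)/(1+t-t^2)$. Comparing coefficients shows that
$$
P_q(s)=q(s-s_0)^2(s-\nu)(s+2s_0+\nu)\quad\mbox{for}\quad q=\frac{8(1+2t)}{(3+5t+t^2)(1+t-t^2)\nu^2}.
$$
Hence \eqref{eq:S} holds. For $w>w_c$ we get $P_{q'}(s_0)>0$ whenever $q'\leq q$, and $P_{q'}(\nu)>0$ whenever $q'\geq q$, so \eqref{eq:S} fails. This characterisation also shows that $w_c$ does not depend on the choice of $t$.
\qed

\subsection{An upper bound for arbitrary inputs}

The next result needs no assumption on the input, and applies whether or not the echo index is defined.

\begin{thm}\label{thm:two}
Suppose that $1<w\leq w_c(\alpha)$. Then no real input sequence has three pairwise separated UAESs. In particular, the echo index of \eqref{eq:neuron} never exceeds two.
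\end{thm}

\proof
Take $q$ as in \eqref{eq:S}. If $q\leq0$ then $P_q(s)>0$ for $s$ slightly above $a$, so we can write $q=2\kappa^2$ with $\kappa>0$.

We first show that $2y_*<\pi/\kappa$. Let $\zeta=g^{-1}(\pi/(2\kappa))$. The function $H=(g')^{-1/2}\cos(\kappa g)$ vanishes at $\pm\zeta$ and solves
$$
H''+\left(\tfrac12Sg+\kappa^2(g')^2\right)H=0.
$$
The coefficient is at most $\kappa^2$ by \eqref{eq:S}. It is analytic and tends to $\kappa^2a^2$ at infinity, so it equals $\kappa^2$ only at isolated points. Sturm's comparison theorem gives $2\zeta>\pi/\kappa$, that is, $g(\zeta)<\zeta$. Hence $\zeta>y_*$, and $y_*=g(y_*)<g(\zeta)=\pi/(2\kappa)$.

Suppose there are three separated UAESs. The middle one attracts a nearby trajectory. Since the maps preserve order, we obtain trajectories $y_1[k]<y_2[k]<y_3[k]<y_4[k]$ for $k\geq0$ such that $y_3-y_2\to0$, while $y_2-y_1$ and $y_4-y_3$ stay bounded away from zero.

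As $g'$ is even and decreasing in $|z|$, each $f_u$ maps an interval of length $2d$ to one of length at most $2g(d)$. The iterates $g^k(d)$ tend to $y_*$, so there is $\ell<\pi/\kappa$ with $y_4[k]-y_1[k]\leq\ell$ for all large $k$. For these $k$ we use the coordinate $\xi_k(y)=\tan\kappa(y-c_k)$ on $[y_1[k],y_4[k]]$, where $c_k$ is the midpoint.

We have $S\xi_k=q$, so \eqref{eq:chain} and \eqref{eq:S} show that $\xi_{k+1}\circ f_{u[k]}\circ\xi_k^{-1}$ has non-positive Schwarzian derivative. An increasing map with this property does not decrease the cross-ratio $(t_3-t_2)(t_4-t_1)/((t_2-t_1)(t_4-t_3))$ of points $t_1<t_2<t_3<t_4$ \cite[Section IV.1]{dmvs}. Therefore the positive quantity
$$
\frac{\sin\kappa(y_3-y_2)\,\sin\kappa(y_4-y_1)}{\sin\kappa(y_2-y_1)\,\sin\kappa(y_4-y_3)}
$$
is eventually non-decreasing in $k$. But its numerator tends to zero and its denominator is bounded away from zero, which is a contradiction.
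\qed

\section{Sufficient conditions for a universal alphabet}\label{sec:univ}

This section uses only that the $f_u$ form an analytic family of diffeomorphisms satisfying \eqref{eq:basic}. In particular, all fixed points of non-empty words lie in the interior of $Y$.

\subsection{Connections from an attracting word to a repelling word}

Suppose that $F_A$ has a fixed point $p$ with multiplier $\lambda<1$ that attracts all of $\bR$, and that $F_R$ has a fixed point $r$ with multiplier $\mu>1$. Let $J\subset Y$ be the open interval between the two fixed points of $F_R$ adjacent to $r$. By Koenigs' theorem \cite[Section 8]{milnor} there are increasing analytic diffeomorphisms $\varphi:\bR\to\bR$ and $\psi:\bR\to J$ with
$$
\varphi\circ F_A=\lambda\varphi,\quad F_R(\psi(t))=\psi(\mu t),\quad \varphi(p)=0,\quad\psi(0)=r,\quad\varphi'(p)=\psi'(0)=1,
$$
and they depend analytically on $U$.

\begin{assum}\label{assum}
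There are a non-empty open set $O\subset\bR^M$ and words $A$, $R$, $B$, with $B$ possibly empty, such that for every $U\in O$:
\begin{itemize}
\item[(i)] $F_A$ and $F_R$ have fixed points $p$ and $r$ as above, depending continuously on $U$.
\item[(ii)] $r$ lies in the closure of $\{F_T(p):T\mbox{ is a word}\}$.
\item[(iii)] The gradient of $\rho(U)=|\log\lambda|/\log\mu$ has a positive and a negative component.
\item[(iv)] $S(\varphi\circ F_B\circ\psi)(0)>0$.
\end{itemize}
\end{assum}

\begin{remark}
Conditions (i), (iii) and (iv) are open, so it is enough to check them at one alphabet. Conditions (ii) and (iv) play the roles of the blender and the sign condition in \cite{ast}. Condition (iii) lets us make $\rho$ irrational while keeping a connection from $p$ to $r$. The use of this ratio is familiar from heterodimensional cycles; see \cite{lt}.
\end{remark}

Long repetitions of $A$ and $R$ can imitate freely adjustable weights, in the following sense.

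\begin{lem}\label{lem:affine}
Suppose that Assumption~\ref{assum}(i)--(iii) hold. Then for a residual set of $U\in O$ we have $\psi\circ L\circ\varphi\in\Gamma(U)$ for every $L(t)=ct+d$ with $c>0$.
\end{lem}

\proof
Fix $L$ and $j\geq1$. The set of $U\in O$ for which some word $W$ satisfies $\|F_W-\psi\circ L\circ\varphi\|_{C^j(Y)}<1/j$ is open. It is enough to show that it is dense, since we can then intersect over $j$ and rational $c,d$, and use that $\Gamma(U)$ is closed.

Let $U\in O$, $e=(1,\ldots,1)$ and $\Delta_T=F_T(p)-r$. Writing $\partial_i=\partial/\partial u_i$, we have by \eqref{eq:basic}
$$
\partial_ip=\frac{(\partial_iF_A)(p)}{1-\lambda}\geq0,\qquad \partial_ir=\frac{(\partial_iF_R)(r)}{1-\mu}\leq0,
$$
and the second inequality is strict if $i$ occurs in $R$. Hence $\partial_i\Delta_T\geq-\partial_ir\geq0$. Near $U$, the derivative of $\Delta_T$ in the direction $e$ therefore has a positive lower bound that is independent of $T$. By (ii) we can make $|\Delta_T(U)|$ arbitrarily small, and so choose $T$ such that $\Delta_T$ has a zero arbitrarily close to $U$.

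The set $\{\Delta_T=0\}$ is a smooth hypersurface whose normal has non-negative components. By (iii), $\nabla\rho$ is not parallel to this normal, so the restriction of $\rho$ has non-zero differential. We thus find $U'$ arbitrarily close to $U$ at which $\Delta_T=0$ and $\rho$ is irrational.

Let a subscript $h$ denote evaluation at $U'+he$. The map $\tau_h=(\psi^{-1}\circ F_T\circ\varphi^{-1})_h$ is jointly analytic near $(h,t)=(0,0)$, and $\tau_h(0)=\beta h+O(h^2)$ with $\beta>0$. For small $h$ and large $k$, the word $W=A^kTR^n$ satisfies
\begin{equation}\label{eq:return}
F_W(y)=\psi_h\Big(\mu_h^n\,\tau_h\big(\lambda_h^k\varphi_h(y)\big)\Big),\qquad y\in Y.
\end{equation}
Since $\rho$ is irrational, we can let $k,n\to\infty$ so that $\lambda_0^k\mu_0^n\tau_0'(0)\to c$. Set $h=d/(\beta\mu_0^n)$. Then $k=O(n)$ and $(k+n)h\to0$, so $(\lambda_h/\lambda_0)^k$ and $(\mu_h/\mu_0)^n$ tend to one. Consequently
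$$
\mu_h^n\tau_h(\lambda_h^kt)=\mu_h^n\tau_h(0)+\mu_h^n\lambda_h^k\tau_h'(0)\,t+O(\lambda_0^k)\longrightarrow d+ct
$$
with all derivatives on compact sets. So $U'+he$ eventually lies in the required set.
\qed

\subsection{Approximation of increasing maps}

The next lemma extracts vector fields from a semigroup by rescaling. This idea goes back to work on groups of germs \cite{nakai}, and the generation of flows by Lie brackets is standard in control theory; see \cite{tg} for an application to networks with adjustable weights. Throughout, convergence is with all derivatives on compact sets.

\begin{lem}\label{lem:fields}
Let $\cG$ be a semigroup of smooth maps $\bR\to\bR$ with positive derivative. Suppose it contains all increasing affine maps, a bounded map $G_0$, and a map $G_1$ with $SG_1(0)>0$. Then every increasing smooth diffeomorphism of $\bR$ is a limit of elements of $\cG$.
\end{lem}

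\proof
Call a map on an open interval \emph{approximable} if it is a limit of elements of $\cG$ there. Compositions and limits of approximable maps are approximable. Let $\cC$ be the set of smooth vector fields on $\bR$ whose flow maps, for all positive times, are approximable on their domains.

If approximable maps satisfy $\theta_h=\mathrm{id}+hV+o(h)$ as $h\downarrow0$, on domains that exhaust $\bR$, then $V\in\cC$. Indeed, the $n$th iterate of $\theta_{s/n}$ tends to the time-$s$ map of $V$, by convergence of consistent one-step methods applied to the equation and its variational equations. Taking $\theta_h$ to be a product of two flows at time $h$, or a commutator of flows at time $\sqrt h$, shows that $\cC$ is a convex cone and that $\cC\cap(-\cC)$ is a Lie algebra. The set $\cC$ is closed by continuous dependence, and it contains the fields $\pm1$ and $\pm t$.

For $G\in\cG$ and $c\in\bR$, the semigroup contains
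$$
\frac{G(c+\epsilon t)-G(c)}{\epsilon G'(c)}=t+\epsilon c_2t^2+\epsilon^2c_3t^3+O(\epsilon^3),
$$
where $c_2=G''(c)/(2G'(c))$ and $c_3-c_2^2=SG(c)/6$. Hence $c_2t^2\in\cC$. Being bounded and non-constant, $G_0$ is neither convex nor concave, so $\pm t^2\in\cC$. In particular, $t\mapsto t/(1+\epsilon c_2t)$ is approximable on the component of its domain containing $0$. Applying it after the map above gives
$$
t+\tfrac16\epsilon^2SG(c)\,t^3+O(\epsilon^3),
$$
so $SG(c)\,t^3\in\cC$. With $G=G_1$ this gives $t^3\in\cC$.

Moreover, $SG_0$ is negative somewhere. Otherwise $(G_0')^{-1/2}$ would be positive and concave on $\bR$, hence constant, and $G_0$ would be unbounded. Thus $-t^3\in\cC$ too. The brackets $[t^2,t^j]=(j-2)t^{j+1}$ now give all polynomial fields, and so $\cC$ contains every smooth field.

Finally, let $\theta$ be an increasing diffeomorphism of $\bR$. The maps $t\mapsto\theta(e^s\theta^{-1}(t))$ form a smooth flow and so are approximable. Precomposing with $t\mapsto\theta(0)+\theta'(0)e^{-s}t$ and letting $s\to\infty$ gives $\theta$.
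\qed

\begin{thm}\label{thm:crit}
Suppose that Assumption~\ref{assum} holds. Then the universal alphabets contain a residual subset of $O$.
\end{thm}

\proof
Take $U$ in the residual set of Lemma~\ref{lem:affine}. Let $\cG$ be generated by the increasing affine maps, $G_0=\varphi\circ\psi$ and $G_1=\varphi\circ F_B\circ\psi$. The map $G_0$ is bounded because $J\subset Y$, so Lemma~\ref{lem:fields} applies by (iv).

For $\theta\in\cG$, the map $\psi\circ\theta\circ\varphi$ is a composition of maps $\psi\circ L\circ\varphi$ and copies of $F_B$, and so lies in $\Gamma(U)$. By Lemma~\ref{lem:fields}, the same holds for every increasing diffeomorphism $\theta$ of $\bR$. Given a smooth $F:Y\to J$ with $F'>0$, extend $\psi^{-1}\circ F\circ\varphi^{-1}$ from $\varphi(Y)$ to such a $\theta$. Then $F=\psi\circ\theta\circ\varphi\in\Gamma(U)$.
\qed

\section{Echo index above the critical gain}\label{sec:above}

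\subsection{Inputs with finitely many values}

We now show that Theorem~\ref{thm:two} is sharp for every leak rate. For $\alpha\leq\alpha_0$ it remains sharp when any minimum repetition is imposed on the input.

\begin{thm}\label{thm:finite}
Suppose that $0<\alpha<1$ and $w>w_c(\alpha)$. Then there are $M$ and a non-empty open set $O\subset\bR^M$ in which a residual set of alphabets is universal. For each such alphabet, every $n\geq1$ is the echo index of a periodic input.

If $\alpha\leq\alpha_0$, then for every $m\geq1$ the same holds with $M=8$, with $O$ depending on $m$, using only words in which every run of a symbol has length at least $m$.
\end{thm}

\proof
By Theorem~\ref{thm:crit} and Lemma~\ref{lem:index} it is enough to verify Assumption~\ref{assum}.

Choose $u_1>u_*$ and $u_0\in(-u_*,0)$, and let $A$ and $R$ be the one-symbol words $1$ and $0$. In \eqref{eq:fixed}, the point $p$ corresponds to a root $z>z_*$, with $\partial_1z>0$. For $r$ we take the root $z\in(0,z_*)$, which has $\partial_0z<0$. Since $g''<0$ on $(0,\infty)$, we get $\partial_1\lambda<0<\partial_0\mu$. Hence $\partial_0\rho<0<\partial_1\rho$, and (i) and (iii) hold.

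For (ii), note that any two interior points $y,y'$ of $Y$ can be joined by repeating a single input value. Indeed, $f_u^n(y)\to a^ny\pm(1-a^n)w$ as $u\to\pm\infty$, so for every large $n$ there is a $u$ with $f_u^n(y)=y'$.

Using \eqref{eq:fixed} with two nearby values of $z$ slightly above $z_*$, choose $u_2<u_3$ with fixed points $p_2<p_3$ such that $\frac12<f_2',f_3'<1$ on $I=[p_2,p_3]$. Then $f_2$ and $f_3$ are contractions of $I$ whose images cover $I$. So the images of any point of $I$ under words in $2$ and $3$ are dense in $I$. Choose $u_4$ so that an iterate of $f_4$ takes $p$ into the interior of $I$, and $u_5$ so that an iterate of $f_5$ takes an interior point of $I$ to $r$. These properties are open and imply (ii).

For (iv), let $Q=Sg/(1-(g')^2)$. Condition \eqref{eq:S} says that for some $q$ we have $Q\geq q$ on $|z|<z_*$ and $Q\leq q$ on $|z|>z_*$. It fails by Lemma~\ref{lem:wc}, so there are $z_1,z_2$ with
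$$
|z_1|<z_*<|z_2|,\qquad Q(z_1)<Q(z_2).
$$
Starting from $y[0]=r$, choose inputs so that $y[k]+u[k]=z_1$ for $n_1$ steps and then $y[k]+u[k]=z_2$ for $n_2$ steps. Call this word $B$. Put $E_i=g'(z_i)^{n_i}$ and, given $n_1$, take $n_2$ so large that $F_B'(r)=E_1E_2\leq1$. Summing two geometric series in \eqref{eq:chain} gives
$$
SF_B(r)=Q(z_1)(1-E_1^2)+E_1^2\,Q(z_2)(1-E_2^2)=E_1^2\big(Q(z_2)-Q(z_1)\big)+O(1),
$$
which tends to $+\infty$ with $n_1$. In the identity
\begin{equation}\label{eq:SB}
S(\varphi\circ F_B\circ\psi)(0)=S\varphi(F_B(r))\,F_B'(r)^2+SF_B(r)+S\psi(0)
\end{equation}
the other two terms on the right stay bounded. Fix $n_1$ so that the sum is positive, and add the finitely many values used in $B$ to the alphabet. This proves the first statement.

For the second, replace each $f_u$ by $f_u^m$. This preserves \eqref{eq:basic} and leaves $\rho$, $\varphi$ and $\psi$ unchanged. The construction of $u_2,\ldots,u_5$ goes through, with $z$ closer to $z_*$. The map $f_{u_*}$ has a fixed point with multiplier one, at which its Schwarzian derivative is $Sg(z_*)>0$. Let $B$ take $r$ to this point by repeating one value $u_6$, and then repeat $u_7=u_*$. As the last run lengthens, $F_B(r)$ and $F_B'(r)$ stay fixed while $SF_B(r)\to+\infty$. So \eqref{eq:SB} gives (iv).
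\qed

\subsection{Switching between two monostable maps}

An input with two symbols is just a sequence of repetition lengths. The next result shows that this freedom can already be enough.

\begin{thm}\label{thm:binary}
Suppose that $\alpha\leq3/10$ and $w_c(\alpha)<w\leq5/2$. There is a non-empty open set of pairs $(u_0,u_1)$ for which $f_0$ and $f_1$ each have a globally attracting hyperbolic fixed point, and in which a residual set of pairs is universal. For each universal pair, every $n\geq1$ is the echo index of a periodic input.
\end{thm}

\proof
We first note that $u_*<z_*$. This is equivalent to $\sinh(2z_*)/(2z_*)<2$. It holds because $\cosh2z_*=2w-1\leq4$, the function $\sinh(s)/s$ is increasing, and $\sqrt{15}/\operatorname{arcosh}4<2$.

For $\zeta$ slightly below $z_*$ put
$$
\eta=\frac{b\tanh\zeta}{1+a},\qquad u=\zeta+\eta>u_*,\qquad (u_0,u_1)=(-u,u).
$$
Both maps have globally attracting hyperbolic fixed points, which satisfy $p_1=-p_0>w\tanh z_*>\eta$. Also $f_1(-\eta)=\eta$ and $f_0(\eta)=-\eta$. So (i) holds for the words $A=1$ and $R=10$, with $p=p_1$, $r=-\eta$ and $\mu=g'(\zeta)^2>1$.

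Take $B$ to be empty. The relation $F_R(\psi(t))=\psi(\mu t)$ and \eqref{eq:chain} give
$$
S\psi(0)=\frac{SF_R(r)}{\mu^2-1}=\frac{Sg(\zeta)}{g'(\zeta)^2-1}.
$$
By Lemma~\ref{lem:wc} this tends to $+\infty$ as $\zeta\uparrow z_*$. Meanwhile $S\varphi(r)$ has a finite limit, since $u$ tends to a value above $u_*$. By \eqref{eq:SB} we can fix $\zeta$ so that (iv) holds.

The reflection $y\mapsto-y$ gives $\mu(u_0,u_1)=\mu(-u_1,-u_0)$ near our pair. At that pair we therefore have $\partial_1\mu=-\partial_0\mu=\frac12\frac{d}{du}g'(\zeta)^2<0$. Since $\partial_1\lambda<0=\partial_0\lambda$, we obtain $\partial_0\rho<0<\partial_1\rho$, which is (iii).

It remains to prove (ii) for all nearby pairs. Let $\Lambda$ be the closure of $\{F_T(p_1):T\mbox{ is a word}\}$. We show that $\Lambda$ contains $[p_0,p_1]$, and hence $r$. It is forward invariant and contains the endpoints of
$$
D_0=[p_0,f_1(p_0)]\quad\mbox{and}\quad D_1=[f_0(p_1),p_1].
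$$
Let $\delta_i=\max_{y\in D_i}\operatorname{dist}(y,\Lambda)/|D_i|$. The intervals $f_1^n(D_0)$, $n\geq0$, have disjoint interiors and cover $[p_0,p_1)$. Suppose that $f_1^n(D_0)=[c,f_1(c)]$ meets $D_1$. Since $f_1'\geq a$, we have $p_1-f_1(c)\geq a(p_1-c)$, and so
$$
|f_1^n(D_0)|\leq\frac{\alpha}{a}\big(p_1-f_1(c)\big)\leq\frac{\alpha}{a}|D_1|.
$$
The function $\log f_1'$ is unimodal, with total increase and total decrease both equal to $\log((a+b)/a)$. As the images of $D_0$ do not overlap, any two values of $(f_1^n)'$ on $D_0$ have ratio at most $(a+b)/a$. Hence on $D_0$
$$
(f_1^n)'\leq\gamma\,\frac{|D_1|}{|D_0|},\qquad\mbox{where}\quad\gamma=\frac{\alpha(a+b)}{a^2}\leq\frac{87}{98}.
$$
Every point of $D_0$ has a nearest point of $\Lambda$ inside $D_0$, so applying $f_1^n$ gives $\delta_1\leq\gamma\delta_0$. The same argument with the maps exchanged gives $\delta_0\leq\gamma\delta_1$. Thus $\delta_0=0$, so $\Lambda$ contains $D_0$ and all its images, as required.
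\qed

For these pairs, high iterates of $f_0$ and $f_1$ are contractions of $Y$. Inputs with long enough minimum repetitions therefore have echo index one, as in \cite[Theorem 2.4]{ac}. All the additional responses are created by switching.

\subsection{An example with two neurons}

The network in \cite[Section 3.2]{ac} has leak rate $1/4$ and recurrent matrix $\operatorname{diag}(1/2,7/4)$. Its first coordinate contracts by a factor of at most $7/8$ at each step, and so is the same for all entire solutions. Its second coordinate is \eqref{eq:neuron} with
$$
w=7/4<9/5=w_c(1/4).
$$
By Theorem~\ref{thm:two} its echo index is at most two for every input, whatever the amplitudes and repetitions. This explains the values seen in the long simulations of \cite{ac}. The margin is small, however. If $7/4$ is replaced by any gain in $(9/5,5/2]$, then by Theorem~\ref{thm:binary} two suitable input vectors produce every echo index.

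\subsection{Continuous time}

The same arguments apply to the equation studied in \cite{bg}, which in our coordinates is
\begin{equation}\label{eq:ode}
\dot y=v(y,t):=-y+w\tanh(y+u(t)).
\end{equation}
The constant $3/2$ appears in \cite[Remark 2]{bg} as a sufficient condition in a local bifurcation problem. It turns out to be the exact global threshold for general periodic forcing.

\begin{thm}\label{thm:ode}
If $1<w\leq3/2$, then \eqref{eq:ode} has at most two asymptotically stable periodic solutions for every continuous periodic $u$. If $w>3/2$, then for every $n\geq1$ there is a trigonometric polynomial $u$ for which it has exactly $n$.
\end{thm}

\proof
Let $\Phi_t$ be the solution map from time $0$, and write $\sigma=\cosh^{-2}(y+u)$. By \eqref{eq:chain},
$$
\frac{d}{dt}\left(S\Phi_t+2(\Phi_t')^2\right)=(v_{yyy}+4v_y)(\Phi_t')^2,\qquad
v_{yyy}+4v_y=w(8\sigma-6\sigma^2)-4\leq\frac{8w}{3}-4.
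$$
For $w\leq3/2$ the period map therefore satisfies the inequality in \eqref{eq:S} with $q=2$. All periodic solutions lie in $Y$, which has length $2w<\pi$. So the cross-ratio argument of Theorem~\ref{thm:two} applies with $\kappa=1$.

For $w>3/2$, take as words all piecewise constant inputs of finite duration. Let $\varphi$ linearise the flow for a constant input above $u_*$ at its equilibrium $p$, and let $\psi$ linearise the flow for zero input at $r=0$. As before, a constant input of long enough duration joins any two interior points of $Y$. Let $T$ join $p$ to $r$ in this way.

Formula \eqref{eq:return} now holds for real $k$ and $n$, with $h$ added only to the input value of $T$. We can solve $\lambda^k\mu^n\tau_0'(0)=c$ exactly, so the last step of Lemma~\ref{lem:affine} shows that every $\psi\circ L\circ\varphi$ is a limit of solution maps.

The constant input $u_*$ has an equilibrium with $v_y=0$ and $v_{yyy}=4-6/w>0$. Taking $r$ to this point and waiting there gives a word $B$ for which \eqref{eq:SB} is positive. The proof of Theorem~\ref{thm:crit} then yields a period map with exactly $2n-1$ fixed points, all hyperbolic, of which $n$ attract. The period map depends continuously in $C^1(Y)$ on $u\in L^1$, so $u$ can be replaced by a trigonometric polynomial.
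\qed

\section{Conclusions}\label{sec:concl}

Theorems~\ref{thm:two} and~\ref{thm:finite} give a dichotomy for a bistable leaky neuron. Either no input produces more than two stable responses, or one finite alphabet produces any number of them. Above the critical gain, the echo index is therefore not bounded in terms of the size of the network, its weights and the input values. The leak is essential here. At $\alpha=1$ we have $Sg=-2$, and ordinary cross-ratios give the bound two for every gain, whereas $w_c(\alpha)$ tends to the finite value $2$ as $\alpha\to1$.

Several questions remain. Our proofs do not estimate the shortest period that gives echo index $n$, or the noise level at which the additional responses can still be distinguished. For each $n$, the alphabets attaining echo index $n$ contain an open dense subset of $O$, but we do not know whether every alphabet in $O$ is universal. Nor have we determined the least number of symbols needed outside the range of Theorem~\ref{thm:binary}. Finally, Theorem~\ref{thm:ode} uses an unrestricted number of harmonics, so it does not settle the conjecture in \cite{bg} that sinusoidal forcing allows at most five periodic solutions.

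\end{document}
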